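# ON THE I.I.D. APPROXIMATION OF M-ESTIMATION RESIDUALS WITH MANY REGRESSORS

Claude

*Autonomous unpublished manuscript*

Functionals of regression residuals are usually studied by differentiating the functional. Here the residuals themselves are approximated. Consider least squares or a smoothed Huber estimator, in a fixed design with an intercept and maximal leverage $h\le n^{-\delta}$. Up to a common shift and an error $\exp(-h^{-\rho})$, for any $\rho<1$, the ordered residuals can be coupled with the order statistics of an i.i.d. sample from a nonrandom law. The errors need a smooth positive density, and all moments if the score is unbounded. For nonlinear scores, either symmetry or $nh^3\le n^{-\delta}$ is also required. The number $p$ of regressors may be as large as $n^{1-\delta}$. The sampling law can be taken to be the error law if $p\le n^{1/2-\delta}$, but in general not once $p$ is of order $n^{1/2}$.

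*AMS Subject Classifications:* 62E20, 62F35, 62G30, 62J05.

*Key words and phrases:* Hadamard differentiability, increasing dimension, order statistics, permutation mixture, residuals, robust (M-) estimation, statistical functional.

## 1. INTRODUCTION

Let $F_n$ be the empirical distribution function (d.f.) of $n$ independent observations from $F$. The large sample law of a statistic $T(F_n)$ is commonly read off from the von Mises expansion
$$T(F_n)=T(F)+T'_F(F_n-F)+\mathrm{Rem}(F_n-F),\tag{1.1}$$
whose remainder is $o_P(n^{-1/2})$ when $T$ is Hadamard differentiable (Fernholz [7]). For spacings, extremes and many tests of fit, (1.1) is unavailable or degenerate. Their limit laws come from special arguments which rely on the independence of the observations.

That independence is lost in the linear model
$$X_i=\beta'c_i+e_i,\qquad 1\le i\le n,\tag{1.2}$$
where the $c_i\in R^p$ are known and the $e_i$ are i.i.d. with d.f. $F$. In place of the errors one has the residuals $r_i=X_i-\hat\beta'c_i$ of an M-estimator, and these obey the $p$ exact relations
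$$\sum_{i=1}^n c_i\,\psi(r_i)=0.\tag{1.3}$$
Working with one regressor, Ren and Sen [14] showed that Hadamard differentiability still controls the remainder in (1.1) for weighted empirical functions of residuals, locally uniformly in the trial value of $\beta$. Their work raises the question of how much smoothness a functional needs for its i.i.d. theory to carry over to regression.

The existing answers go through the residual empirical process. For fixed $p$ and a model with an intercept, Pierce and Kopecky [12] found that its limit is the same as in the model without regressors. Chen and Lockhart [5] proved weak convergence when $p^3\log^2p/n\to0$, and weighted versions with growing $p$ are studied in [10] and [15]. Portnoy [13] and Mammen [11] found a bias of order $p/n$, which is no longer negligible when $p$ reaches $n^{1/2}$. For $p$ proportional to $n$ and Gaussian designs, El Karoui et al. [6] describe the marginal law of a residual. None of these results describes the joint law of all the ordered residuals.

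We approximate that joint law. Under the conditions of Section 2, which permit $p=n^{1-\delta}$, there are i.i.d. variables $Y_1,\dots,Y_n$ and a random shift $\tau$ such that, with probability tending to one,
$$\max_i|r_{(i)}+\tau-Y_{(i)}|\le\exp(-h^{-\rho}).\tag{1.4}$$
Here $h$ is the largest leverage and $0<\rho<1$ is arbitrary, so the bound is smaller than every power of $1/n$. At this resolution, and apart from the shift, fitting affects the unordered sample only by changing its one-dimensional law. Consequently, translation invariant functionals of the unweighted residual d.f. need no differentiability at all.

The closest work in method is that of Han and Niles-Weed [9], who compare a randomly permuted vector of *independent* variables with an i.i.d. sample. Residuals are dependent, and by (1.3) their law is singular. We split off a small Gaussian component of the error law, which absorbs the constraint (1.3). This component is treated by Fourier inversion and by permanent bounds in the manner of [9]. The remaining residuals have a joint density, and are treated by an exchange inequality valid under arbitrary dependence (Lemma 4.1).

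Section 2 contains the notation and assumptions. Section 3 states the main theorem and derives its consequences, and Section 4 gives its proof.

## 2. PRELIMINARY NOTIONS

The residuals depend on the design only through its column space, so we take $\sum_ic_ic_i'=I_p$. Then $h=\max_i|c_i|^2\ge p/n$. The design may change with $n$, whereas $F$, $\psi$ and $\delta>0$ are fixed. We use the following assumptions.

**(A)** The vector $\mathbf 1=(1,\dots,1)'$ lies in the column space of the design, and $h\le n^{-\delta}$.

**(B)** $F$ has a positive density $f$, and $\log f$ has a bounded continuous second derivative.

**(C)** $\psi$ is nondecreasing, $\psi(x)=x$ near $0$, the derivatives $\psi',\dots,\psi^{(4)}$ are continuous and bounded, and $E\psi(e_1)=0$. Either $\psi$ is bounded or $F$ has moments of all orders.

**(D)** At least one of the following holds: (i) $\psi(x)\equiv x$; (ii) $\psi$ is odd and $f$ is even; (iii) $nh^3\le n^{-\delta}$.

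Condition (B) holds for the normal, logistic, Student and Cauchy laws. Condition (C) admits least squares, and Huber's score with its corners rounded. Equation (1.3) defines the minimizers of a coercive convex function, and $\hat\beta$ is any measurable solution.

**DEFINITION.** With bars denoting averages, the *recentred residuals* and their *mean law* are
$$y_i=r_i-\bar r+\bar e,\qquad \bar F_n(x)=n^{-1}\sum_{i=1}^nP(y_i\le x).\tag{2.1}$$

For a law $\nu$ on $R^m$, $\operatorname{Sym}\nu$ is the law obtained by permuting the coordinates uniformly at random. We write $k^m$ for an $m$-fold product law, TV for total variation distance, and $H^2(a,b)=\int(\sqrt a-\sqrt b)^2$ for nonnegative $a,b$. Recall that $H^2$ is jointly convex and homogeneous of degree one, and that $\mathrm{TV}(a^m,b^m)^2\le mH^2(a,b)$ for probability densities. The letter $K$ denotes constants, and $\phi_\sigma$ is the $N(0,\sigma^2)$ density, with $\phi=\phi_1$.

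**DEFINITION.** A sequence is *negligible* if it is $O(n^{-D})$ for every $D$. We write $X\prec x_n$, or $X=O_\prec(x_n)$, if $|X|\le n^{o(1)}x_n$ outside an event of negligible probability. Both bounds are to be uniform in any indices on which $X$ depends.

Besides Gaussian concentration and the usual moment bounds for sums of independent vectors, we use four known inequalities.

**(I1)** (Efron–Stein, and its extension in [3].) Let $X$ be a function of independent variables, and $\Delta_iX$ its change when the $i$th is replaced by an independent copy. Put $U^2=\sum_i(\Delta_iX)^2$. Then $\operatorname{Var}X\le EU^2/2$, and $\|X-EX\|_q\le K_q\|U\|_q$ for $q\ge2$.

**(I2)** (Carlen, Lieb and Loss [4].) The permanent of a complex $m\times m$ matrix satisfies $|\operatorname{per}M|\le m!\prod_j(m^{-1}\sum_l|M_{jl}|^2)^{1/2}$.

**(I3)** (Brascamp–Lieb, in the form of Ball [1].) If the orthogonal projection onto a subspace $\mathcal L\subset R^m$ has diagonal entries $q_j>0$, then for measurable $g_j\ge0$,
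$$\int_{\mathcal L}\prod_jg_j(s_j)\,ds\le\prod_j\Big(q_j^{-1/2}\int g_j^{1/q_j}\Big)^{q_j}.$$

**(I4)** (Matrix Chernoff bound [16].) If the $\iota_i$ are i.i.d. Bernoulli$(\alpha)$, then $\sum_i\iota_ic_ic_i'\ge(\alpha/2)I_p$ with probability at least $1-pe^{-\alpha/(8h)}$.

## 3. MAIN RESULTS

**THEOREM 3.1.** *Assume (A)–(D). Fix $0<\rho<1$ and put $\varepsilon_n=\exp(-h^{-\rho})$. On an enlarged probability space there are i.i.d. variables $Y_1,\dots,Y_n$ with d.f. $\bar F_n$ such that*
$$P\big(\max_i|y_{(i)}-Y_{(i)}|>\varepsilon_n\big)\to0.\tag{3.1}$$
*With probability tending to one, the empirical d.f.'s of the $y_i$ and the $Y_i$ differ nowhere by more than $1/n$. Moreover,*
$$H(\bar F_n,F)\le n^{o(1)}p/n+o(n^{-1/2}).\tag{3.2}$$

The proof occupies Section 4. We first record what the theorem says about functionals.

**COROLLARY 3.2.** *Assume (A)–(D), and let $T_n$ be measurable, symmetric and translation invariant on $R^n$.*

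*(a) If $Z\sim N(0,I_n)$ is independent of $r$ and $Y$, the total variation distance between the laws of $T_n(r+\varepsilon_nZ)$ and $T_n(Y+\varepsilon_nZ)$ tends to zero, uniformly over all such $T_n$.*

*(b) If $T_n$ is real valued and its oscillation over $Y+[-\varepsilon_n,\varepsilon_n]^n$ tends to zero in probability, then $T_n(r)-T_n(Y)\to0$ in probability.*

*Proof.* Part (b) is immediate. For (a), apply the theorem with some $\rho'\in(\rho,1)$ and corresponding precision $\varepsilon_n'$. On the event in which the ordered samples are $\varepsilon_n'$-close, the normal laws centred at them with covariance $\varepsilon_n^2I_n$ are within $\sqrt n\,\varepsilon_n'/\varepsilon_n\to0$ in total variation. □

The condition in (b) concerns i.i.d. samples only, and a local Lipschitz constant growing like any power of $n$ suffices for it.

**COROLLARY 3.3.** *Assume (A)–(D).*

*(a) If $p\le n^{1/2-\delta}$, then Theorem 3.1 and Corollary 3.2 hold with $Y_i\sim F$.*

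*(b) For least squares with $\liminf p/\sqrt n>0$, (3.1) cannot hold with $Y_i\sim F$, even after a common shift.*

*(c) For least squares with normal errors, suppose that $\sum_i(|c_i|^2-p/n)^2=o(\sqrt n)$. Then the $Y_i$ may be taken normal.*

*Proof.* Part (a) follows from (3.2).

For (b), consider $n^{-1/2}\sum_i\{(y_i-\bar y)^2-\operatorname{Var}e_1\}$. It equals the same statistic of the errors, which is asymptotically normal, minus $n^{-1/2}e'Pe$, where $P$ is a projection of rank $p-1$. Since $e'Pe/p\to\operatorname{Var}e_1$ in probability, the two statistics cannot have the same limit law.

In (c), take $\operatorname{Var}e_1=1$. Then $\bar F_n$ is the average of the laws $N(0,1-|c_i|^2+1/n)$. Expand their densities about the normal density with the average variance, in the $\chi^2$ norm. The linear terms cancel, leaving a distance at most $Kn^{-1}\sum_i(|c_i|^2-p/n)^2=o(n^{-1/2})$. □

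Thus, for designs with equal leverages, all location and scale invariant statistics for testing normality keep their null laws up to $p=n^{1-\delta}$, in the sense of Corollary 3.2.

The next result shows that $\rho$ cannot exceed $1$. It also shows that approximation to every polynomial precision fails in general when $p$ is proportional to $n$.

**PROPOSITION 3.4.** *Consider least squares with standard normal errors in a one-way layout with $p\ge2$ groups of size $l=1/h\ge2$. In every coupling with an i.i.d. sample from $\bar F_n$, $P(\max_i|y_{(i)}-Y_{(i)}|\le n^{-l-2})\to0$.*

*Proof.* The $y_i-\bar y$ sum to zero over each group. On the stated event, therefore, $|\sum_{i\in S}(Y_i-\bar Y)|\le2ln^{-l-2}$ for some set $S$ of size $l$. There are at most $n^l$ such sums, and each is normal with variance at least $1/2$. □

## 4. PROOF OF THEOREM 3.1

The first three results do not involve regression. Write $y^{j\to x}$ for the vector $y$ with its $j$th entry replaced by $x$.

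**LEMMA 4.1.** *Let $\nu$ be a positive probability density on $R^m$, and let $g,k$ be positive probability densities on $R$. Put*
$$A(y,x)=\frac1m\sum_{j=1}^mg(y_j)\frac{\nu(y^{j\to x})}{\nu(y)}.\tag{4.1}$$
*Then*
$$\mathrm{TV}(\operatorname{Sym}\nu,k^m)^2\le2H^2(g,k)+2m\,E_\nu H^2(A(y,\cdot),k).$$

*Proof.* Let $\bar\nu=\operatorname{Sym}\nu$, $\Pi=\bar\nu(y)k(x)$ and $\Pi_0=\bar\nu(y)g(x)$. Let $\Pi_j$ be $\Pi_0$ with $x$ and $y_j$ interchanged. The density $\Pi^*=(m+1)^{-1}\sum_{j=0}^m\Pi_j$ is symmetric in all $m+1$ variables. Also, $m^{-1}\sum_{j\ge1}\Pi_j$ is the symmetrization in $y$ of $\nu(y)A(y,x)$. By convexity,
$$H^2(\Pi^*,\Pi)\le\frac{H^2(g,k)}{m+1}+E_\nu H^2(A,k).$$
By the symmetry of $\Pi^*$, interchanging $x$ and $y_j$ moves $\Pi$ by at most $2H(\Pi^*,\Pi)$ in the distance $H$. The square of this displacement equals $E(\Delta_jR)^2$ for $R=(\bar\nu/k^m)^{1/2}$ under the law $k^m$. So (I1) gives $\operatorname{Var}R\le2mH^2(\Pi^*,\Pi)$. Finally,
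$$\mathrm{TV}(\bar\nu,k^m)^2\le1-\Big(\int\sqrt{\bar\nu k^m}\Big)^2=\operatorname{Var}R.\qquad\square$$

For complex $v_1,\dots,v_m$ in the $L^2$ space of a probability measure, let
$$S(v)(x)=\frac1{m!}\sum_\pi\prod_jv_j(x_{\pi(j)}),$$
the sum being over permutations. In $L^2$ of the product measure, $\|S(v)\|^2=\operatorname{per}(\langle v_j,v_l\rangle)/m!$. The following is a complex, uncentred version of an estimate in [9], and is likewise proved through elementary symmetric polynomials.

**LEMMA 4.2.** *Let the $a_j$ have mean zero, and put $D_1=m^{-1/2}\|\sum a_j\|$ and $D_2^2=m^{-1}\sum\|a_j\|^2$. If $D_2^2\le1/200$, then*
$$\|S(1+a)-1\|^2=\|S(1+a)\|^2-1\le e^{81D_1^2}-1+162D_2^2.$$

*Proof.* Let $\zeta$ be a circular complex Gaussian vector with $E\zeta_j\bar\zeta_l=\langle a_j,a_l\rangle$, and let $\mathsf e_k$ be the $k$th elementary symmetric polynomial. Expanding the permanent and using Wick's formula,
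$$\|S(1+a)\|^2=\sum_{k=0}^m\frac{(m-k)!}{m!}E|\mathsf e_k(\zeta)|^2.$$
Put $U=m^{-1/2}|\sum\zeta_j|$ and $V^2=m^{-1}\sum|\zeta_j|^2$. On the circle $|z|=R/\sqrt m$ we have $|\prod(1+z\zeta_j)|\le\exp(RU+R^2V^2/2)$. Cauchy's estimate with $1/R=U/k+V/\sqrt k$ gives
$$m^{-k/2}|\mathsf e_k(\zeta)|\le e^k(U/k+V/\sqrt k)^k.$$
Now $m^k(m-k)!/m!\le e^k$ and $EU^{2k}=k!D_1^{2k}$, while $EV^{2k}\le k!D_2^{2k}$ by Minkowski's inequality. Hence the term of index $k\ge1$ is at most $(4e^3)^k(D_1^{2k}/k!+D_2^{2k})$. Since $4e^3<81$, summation completes the proof. □

**PROPOSITION 4.3.** *Let $Q$ be the orthogonal projection of $R^m$ onto a $p$-dimensional subspace $\mathcal L\ni\mathbf 1$, with diagonal entries $q_j$, and let $P=Q-\mathbf 1\mathbf 1'/m$. Suppose that, for a fixed $c>0$,*
$$0<\varepsilon\le1/m,\qquad\max_j|\mu_j|\le m^{-c},\qquad\max_jq_j\log(1/\varepsilon)\le m^{-c}.$$
*Let $\bar g$ be the average of the $N(\mu_j,1-q_j)$ densities. Then, uniformly over such $Q,\mu,\varepsilon$, as $m\to\infty$,*
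$$\mathrm{TV}\Big(\operatorname{Sym}N\big(\mu,\,I-P/(1+\varepsilon^2)\big),\ \bar g^m\Big)\to0.$$

*Proof.* Norms are taken in $L^2(\bar g)$ and $L^2(\bar g^m)$. Put $\eta=1/\log m$ and $\chi(s)=\max(-\eta,\min(s,\eta))$. For real $s$, define functions of $x$ by
$$F_j(s)=\phi(x-\mu_j-\mathrm is),\qquad1+a_j(s)=F_j(s)/\bar g,$$
$$v_j(s)=e^{-s^2/2}(1+a_j(s))=e^{\mathrm is(x-\mu_j)}(1+a_j(0)).$$
Each $a_j(s)$ has mean zero. Since $\bar g\ge e^{-0.55x^2}/K$, the function $e^{-0.4x^2}/\bar g$ has bounded norm. Taylor's formula therefore gives $\|a_j(0)\|\le Km^{-c}$, and $\|a_j(s)\|\le K\eta$ for $|s|\le\eta$.

Let $\mathcal L_0$ be the range of $P$, and write $S_t=S(v_1(t_1),\dots,v_m(t_m))$. By Gaussian integration, the likelihood ratio of the two laws in the statement is
$$(1+\varepsilon^2)^{(p-1)/2}\int_{\mathcal L_0}S_t\,e^{-\varepsilon^2|t|^2/2}\frac{dt}{(2\pi)^{(p-1)/2}}.\tag{4.2}$$
The prefactor tends to $1$. We show that the integral tends to $1$ in norm. Note that $\|S_t\|$ is unchanged when a multiple of $\mathbf 1$ is added to $t$.

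*Step 1: an exponential bound.* With $Z$ standard normal, put
$$b_j(s)=F_j(\chi(s))+\mathrm i\chi(s)\phi'-EF_j(\chi(\sqrt{q_j}Z)),$$
and for $s\in R^m$ let $\Lambda(s)=m^{-1/2}\|\sum_jb_j(s_j)/\bar g\|$. The function $EF_j(\sqrt{q_j}Z)$ is the $N(\mu_j,1-q_j)$ density. Inserting $\chi$ changes it by at most $Ke^{-\eta^2/(4q_j)}\phi(x-\mu_j)$. Hence
$$m^{-1/2}\Big\|\sum_ja_j(\chi(s_j))\Big\|\le\Lambda(s)+Km^{-1/2}\Big(1+\Big|\sum_j\chi(s_j)\Big|\Big).\tag{4.3}$$

Fix $x$, and let $l_j(s)$ be the real part of $e^{0.4x^2}b_j(s)(x)$; imaginary parts are treated in the same way. Then $l_j$ is $K\eta$-Lipschitz, depends only on $\chi(s)$, and is centred under $N(0,q_j)$. Thus $|l_j|\le K\eta^2$, and $\Lambda$ is $K\eta$-Lipschitz.

Let $W(s)=e^{-s^2/2}$ for $|s|\le\eta$, and $W(s)=e^{-\eta^2/4}$ otherwise. With $\varepsilon_1=\varepsilon/(4\sqrt m)$, define a measure on $\mathcal L$ by
$$dM=(2\pi)^{-p/2}\prod_jW(s_j)e^{-\varepsilon_1^2s_j^2/2}\,ds.$$
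If $|\lambda|$ is below a suitable constant, then $|\lambda l_j|\le\eta^2/8$. Apply (I3), and use Gaussian concentration on the part $|s|\le\eta$ of each one-dimensional integral. This gives
$$\int e^{\lambda\sum l_j(s_j)}dM\le\prod_j\Big(e^{K\eta^2\lambda^2/q_j}+\varepsilon_1^{-1}e^{-\eta^2/(8q_j)}\Big)^{q_j}\le(1+m^{-2})e^{K\eta^2m\lambda^2}.$$
For larger $|\lambda|$, the final bound follows from the case $\lambda=0$ and from $|l_j|\le K\eta^2$. So $m^{-1/2}\sum l_j(s_j)$ is sub-Gaussian under $M$ with scale $K\eta$, uniformly in $x$. Jensen's inequality in $x$ yields the first of the bounds
$$\int e^{\Lambda^2/(K\eta^2)}dM\le K,\qquad M\big(\max_j|s_j|>\eta/4\big)\le Km^{-2}.\tag{4.4}$$
For the second, the total mass is at most $1+m^{-2}$. On the cube $\max|s_j|\le\eta/4$, the measure $M$ is at least $1-m^{-2}$ times the standard Gaussian measure on $\mathcal L$, which gives that cube probability $1-o(m^{-2})$.

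*Step 2: the region $\max|t_j|\le\eta/2$.* Let $\gamma$ be the standard Gaussian measure on $\mathcal L_0$. This region has $\gamma$-measure tending to $1$, and on it $\varepsilon|t|\to0$ uniformly. Also $S_t=e^{-|t|^2/2}S(1+a(t))$ and $\sum\chi(t_j)=0$. Lemma 4.2 and (4.3) give
$$\|S(1+a(t))-1\|\le K(\Lambda(t)+\eta)e^{K\Lambda(t)^2}.$$
For $s=t+t_0\mathbf 1$ with $|t_0|\le m^{-1/2}$, we have $\Lambda(t)\le\Lambda(s)+K\eta$, and the density of $\gamma$ at $t$ is at most $K$ times that of $M$ at $s$. By (4.4), the last display has $\gamma$-integral $O(\eta)$ over the region. So this region contributes $1+o(1)$ to (4.2).

*Step 3: the region $D(t)>\eta^5m$, outside that of Step 2.* Here $D(t)=m^{-1}\sum_{j,l}\min\{1,(t_j-t_l)^2\}$. The characteristic function of $\bar g$ is bounded by $e^{-s^2/4}$, so
$$|\langle v_j(t_j),v_l(t_l)\rangle|^2\le1-\tfrac13\min\{1,(t_j-t_l)^2\}+Km^{-c}.$$
By (I2), $\|S_t\|^2\le\exp(-D(t)/6+Km^{1-c})$. The weight in (4.2) has total mass $\varepsilon^{-(p-1)}\le\exp(m^{1-c})$, since $p=\sum q_j$. So this region contributes $o(1)$.

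*Step 4: the remaining region.* Here $D(t)\le\eta^5m$. So for some $l$, all but $16\eta^3m$ of the $t_j$ lie within $\eta/4$ of $t_l$. Consequently $t_0\mapsto\sum\chi(t_j-t_0)$ has a zero within $\eta/2$ of $t_l$. For $t_0$ within $1/m$ of this zero, put $s=t-t_0\mathbf 1$ and $\mathcal I=\{j:|s_j|>\eta\}$. Then
$$\Big|\sum\chi(s_j)\Big|\le1,\qquad|\mathcal I|\le16\eta^3m,\qquad\max|s_j|>\eta/4,\qquad|s|\le4\sqrt m\,|t|.$$
The last two relations use $\sum t_j=0$ and $\max|t_j|>\eta/2$.

For $j\in\mathcal I$, the function $v_j(s_j)$ is the constant $e^{-s_j^2/2}\le e^{-\eta^2/2}$ plus a centred function of norm at most $2$. The norm of $S$ is convex in each such constant. It therefore does not decrease when these constants are replaced, one at a time, by $\pm e^{-\eta^2/2}$ with suitable signs. After factoring out the constants, Lemma 4.2 applies with $D_2\le K\eta$ and, by (4.3), with $D_1\le\Lambda(s)+K(1+|\mathcal I|)/\sqrt m$. Since $K|\mathcal I|^2/m\le\eta^2|\mathcal I|/4$ for large $m$,
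$$\|S_t\|=\|S_s\|\le Ke^{K\Lambda(s)^2}\prod_jW(s_j).$$
Average over $t_0$ and use $ds=\sqrt m\,dt\,dt_0$. The contribution of this region is at most
$$K\sqrt m\int_{\max|s_j|>\eta/4}e^{K\Lambda^2}dM.$$
By (4.4) and the Cauchy–Schwarz inequality, this is $O(m^{-1/2})$. □

We return to (1.2), assuming (A)–(D). Put
$$\kappa=n^{-\delta/2},\qquad\sigma=1/\log n,\qquad\alpha=\sigma^2,$$
so that $1/n\le p/n\le h\le\kappa^2$. By (B),
$$f(x+t)\ge f(x)\exp\{tf'(x)/f(x)-Kt^2\}.$$
Integrating in $x$ shows that $(f'/f)(e_1)$ has all moments. Integrating in $t$ shows that $f$ is bounded. Taking $x=0$ gives $f(t)\ge e^{-K(1+t^2)}$. Hence $\alpha\phi_\sigma/f\to0$ uniformly, and
$$f=\alpha\phi_\sigma+(1-\alpha)g,$$
where $g$ is a positive density and the first two derivatives of $\log(g/f)$ are bounded by $n^{o(1)}$. Using also (C), choose $b_n=n^{o(1)}$ such that $e_1$ falls outside
$$\mathcal X=\Big\{x:|f'(x)/f(x)|+\sup_t|\psi(x-t)-\psi(-t)|\le b_n\Big\}$$
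with negligible probability.

Generate i.i.d. pairs $W_j=(e_j,\iota_j)$, where $\iota_j$ is Bernoulli$(\alpha)$, and $e_j$ has density $\phi_\sigma$ if $\iota_j=1$ and $g$ otherwise. Let $J=\{j:\iota_j=1\}$, let $V$ be its complement, and put
$$m=|J|,\qquad\Gamma_0=\sum_Jc_jc_j',\qquad T=\sum_Jc_je_j.$$
By (I4), the event $\mathcal E=\{\Gamma_0\ge(\alpha/2)I,\ m\le n/2\}$ fails with negligible probability. On $\mathcal E$ we have $m\ge\alpha n/2$, because the design contains $\mathbf 1$.

Put $\psi_j(x)=x$ for $j\in J$, and $\psi_j=\psi$ for $j\in V$. On $\mathcal E$, strong convexity gives a unique solution $u$ of
$$\sum_jc_j\psi_j(e_j-c_j'u)=0.\tag{4.5}$$
We shall see that $u=\hat\beta-\beta$ outside a negligible event. From now on, $r_j$ and $y_j$ are computed from $u$. With $z_j=c_j-\bar c$, define
$$v=\Gamma_0^{-1}T,\qquad\Gamma=\sum_j\psi_j'(r_j)c_jc_j'\ge\Gamma_0,\qquad\tau=\bar c'u,$$
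$$\zeta_j=(d_j,\omega_j,\ell_j,\lambda_j)=\big(z_j'u,\ z_j'v,\ c_j'\Gamma_0^{-1}c_j,\ c_j'\Gamma^{-1}c_j\big).$$
Off $\mathcal E$, set $u$, $v$ and the $\zeta_j$ equal to zero. Note that
$$y_j=e_j-d_j=r_j+\tau,\qquad\sum z_j=0,\qquad\sum z_jz_j'\le I,\qquad\lambda_j\le\ell_j\le2|c_j|^2/\alpha.$$
The symbol $\Delta_i$ refers to resampling $W_i$.

**LEMMA 4.4.** *We have $|u|\prec\sqrt p$, $\max_j|c_j'u|\prec\kappa$, and*
$$|\Delta_iu|\prec\sqrt h,\qquad\sup_{|a|=1}\sum_i(a'\Delta_iu)^2\prec1.\tag{4.6}$$
*The same bounds hold for $v$.*

*Proof.* Given $J$, the $\psi_j(e_j)$ are independent, with negligible means and bounded moments. Monotonicity gives $|u|\le(2/\alpha)|\sum c_j\psi_j(e_j)|\prec\sqrt p$. This also bounds all moments of $u$ polynomially, so negligible events may be ignored in expectations.

Subtracting (4.5) from its resampled version gives
$$\sum_jc_j\{\psi_j(r_j)-\psi_j(r_j-c_j'\Delta_iu)\}=\theta_ic_i,$$
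where $\theta_i$ is the difference between the new and old $i$th scores at the new solution. Suppose that $\max|\theta_i|\prec1$. Taking the inner product with $\Delta_iu$ gives the first part of (4.6). By Taylor's formula,
$$\Gamma\Delta_iu=\theta_ic_i+\sum_jR_{ij}c_j,\qquad|R_{ij}|\le K(c_j'\Delta_iu)^2.$$
Let $U^2=\max_j\sum_i(c_j'\Delta_iu)^2$. The absolute row sums of $R$ are $O_\prec(h)$ and its absolute column sums are at most $KU^2$, so $\|R\|_{op}\prec\sqrt h\,U$. Therefore, simultaneously for all $a$,
$$\Big\{\sum_i(a'\Delta_iu)^2\Big\}^{1/2}\prec|a|(1+\sqrt h\,U).$$
The choice $a=c_j$ gives $U\prec\sqrt h+hU$. Hence $U\prec\sqrt h$, and (4.6) follows.

First apply this argument conditionally on $J$, resampling only $e_i$. Then $\theta_i\prec1$ by the choice of $\mathcal X$, and (I1) gives $c_j'u-m_j\prec\sqrt h$, where $m_j=E(c_j'u\mid J)$. Under (D)(i) or (D)(ii), $m_j=0$.

Under (D)(iii), let $\Psi_j(t)=-E\{\psi_j(e_j-t)\mid J\}$. Conditionally on $J$,
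$$E\psi_j(r_j)=-\Psi_j(m_j)-\operatorname{Cov}\{\psi_j'(e_j-m_j),c_j'u\}+O(n^{o(1)}h).$$
The covariance is at most $KE|c_j'\Delta_ju|\le n^{o(1)}h$ in absolute value. Take expectations in (4.5), and then the inner product with $E(u\mid J)$. Each $\Psi_j$ is nondecreasing, $\Psi_j(0)$ is negligible, and $\Psi_j(t)=t$ on $J$. Hence $|E(u\mid J)|\le n^{o(1)}h\sqrt n$, and $|m_j|\le n^{o(1)}\sqrt{nh^3}\le n^{o(1)}\kappa$.

Thus $\max|c_j'u|\prec\kappa$ in all cases. It follows that $\theta_i\prec1$ also when the whole pair $W_i$ is resampled, which proves (4.6).

Given $J$, $v$ is $N(0,\sigma^2\Gamma_0^{-1})$, which gives its first two bounds. It solves (4.5) with the scores $x\mapsto\iota_jx$, so the argument for (4.6) applies to it too. □

Outside a negligible event, all $r_j$ with $j\in J$ lie in the interior of the linear part of $\psi$. Then $u$ solves (1.3) with positive definite Hessian, so it is the unique solution $\hat\beta-\beta$. Also $|\bar c|=n^{-1/2}$, so that (4.6) and (I1) give
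$$\tau-\tau_0\prec n^{-1/2},\qquad\tau_0=E\tau.\tag{4.7}$$

Call $X$ *rigid* if $X-x_n\prec\kappa/\sqrt n$ for a nonrandom centre $x_n$ with $|x_n|\le n^{o(1)}p/n$. Rigidity is preserved on division by $a_n+O_\prec(n^{-1/2})$, where $a_n\ge n^{-o(1)}$ is nonrandom.

**LEMMA 4.5.** *Let $\Omega$ be rigid. Let $G(W;\zeta,\Omega,\tau)$ be a nonrandom function which vanishes when $(\zeta,\Omega)=0$. Suppose that its first and second derivatives in $(\zeta,\Omega,\tau)$ are bounded by $n^{o(1)}$ for $e\in\mathcal X$ and $|(\zeta,\Omega,\tau)|\le\sqrt\kappa$. Then the averages of $G(W_j;\zeta_j,\Omega,\tau)$ over all $j$, over $J$, and over $V$ are rigid, uniformly over functions satisfying the same bounds.*

*Proof.* Since $m/n=\alpha+O_\prec(n^{-1/2})$, it suffices to treat the average over all $j$. Set $G=0$ outside the stated domain. At the relevant arguments $\partial_\tau G\prec\kappa$. So by (4.7), replacing $\Omega$ and $\tau$ by their centres costs $O_\prec(\kappa/\sqrt n)$. The values of $G$ at $\zeta=0$ are then i.i.d. and bounded by $n^{o(1)}p/n$, so their average is rigid. Subtracting them, we are left with
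$$X=n^{-1}\sum_jG(W_j;\zeta_j),\qquad G(W;0)=0.$$

We have $\sum|\zeta_j|^2\prec p$ and $\sum(\ell_j+\lambda_j)\prec p$. For any first derivative $\partial G$, independence and $\sum z_j=0$ give the first of the bounds
$$\Big|\sum_j\partial G(W_j;0)z_j\Big|\prec\sqrt p,\qquad\Big|\sum_j\partial G(W_j;\zeta_j)z_j\Big|\prec\sqrt p.\tag{4.8}$$
The second follows from it and from $\sum z_jz_j'\le I$. Taylor's formula at $\zeta=0$ now gives $X\prec p/n$.

To bound the fluctuation of $X$, write $\Delta_i\Gamma=\sum_l\epsilon_lc_lc_l'$. By (4.6),
$$\epsilon_l=-\psi_l''(r_l)c_l'\Delta_iu+\tilde\epsilon_l,\qquad\sum_l|\tilde\epsilon_l|\prec1.$$
In Frobenius norm, $\|\Delta_i\Gamma\|^2\le h\sum\epsilon_l^2\prec h$, and hence $\sum_j(\Delta_i\lambda_j)^2\prec h$. For weights $w_j\prec1$, put $B=\Gamma^{-1}(\sum w_jc_jc_j')\Gamma^{-1}$. The resolvent identity gives
$$\sum_jw_j\Delta_i\lambda_j=-\sum_l\epsilon_l\,c_l'Bc_l+O_\prec(h)=a'\Delta_iu+O_\prec(h),$$
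where $a=\sum_l\psi_l''(r_l)(c_l'Bc_l)c_l$ satisfies $|a|\prec h\sqrt n$. The same holds for the $\ell_j$, with $a=0$. In particular, $\sum_j|\Delta_i\zeta_j|^2\prec h$.

The change of the argument $W_i$ in the $i$th summand costs $O_\prec(\kappa)$. Expanding all the summands in $\zeta$ and using (4.8), we get
$$n\Delta_iX=a_1'\Delta_iu+a_2'\Delta_iv+O_\prec(\kappa),$$
where $a_1,a_2$ do not depend on $i$ and have norm $O_\prec(\kappa\sqrt n)$. By (4.6), $\sum_i(\Delta_iX)^2\prec\kappa^2/n$. Now apply (I1). □

From here on we condition on $\mathcal E$, which changes probabilities negligibly. Put $w=\sum_Je_j$ and $d=(d_1,\dots,d_n)$. Let $\nu$ be the conditional density of $y_V$ given $(J,d,w)$; its existence is shown below. Let $A=A(y_V,\cdot)$ be given by (4.1), with the average taken over $V$.

**PROPOSITION 4.6.** *The nonrandom positive probability density $k=EA$ satisfies*
$$EH^2(A,k)\le n^{o(1)}\kappa^2/n,\qquad H(k,g)\le n^{o(1)}(p/n+\kappa/\sqrt n).$$
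*Consequently $E\,\mathrm{TV}(\operatorname{Sym}\nu,k^{n-m})\to0$.*

*Proof.* Given $J$, the vector $T$ is $N(0,\sigma^2\Gamma_0)$ and independent of $e_V$. Equation (4.5) and its intercept component read
$$T=\sum_Jc_i(\tau+d_i)-\sum_Vc_i\psi(y_i-\tau),\qquad w=\sum_J(\tau+d_i)-\sum_V\psi(y_i-\tau).\tag{4.9}$$
For fixed $e_V$, the map $u\mapsto T$ is a diffeomorphism with derivative $\Gamma$. The passage from $(e_V,u)$ to $(y_V,d,\tau)$ is linear. For fixed $(y_V,d)$, the map $\tau\mapsto w$ has derivative $N=\sum_i\psi_i'(r_i)\ge m$. Hence
$$\nu(y_V)\propto\prod_Vg(y_i+d_i)\;\exp\Big(-\frac{T'\Gamma_0^{-1}T}{2\sigma^2}\Big)\frac{\det\Gamma}{N},\tag{4.10}$$
where $\tau$ and $T$ are determined by (4.9).

Replace $y_j$, $j\in V$, by $x\in\mathcal X$, keeping $d$ and $w$ fixed. Put
$$\xi=\psi(x-\tau)-\psi(e_j-d_j-\tau),\qquad\xi_1=\psi'(x-\tau)-\psi'(e_j-d_j-\tau).$$
By (4.9), $\tau$ changes by at most $|\xi|/m\prec1/n$. Taylor's formula then shows that its change is $\xi/N+O_\prec(n^{-2})$. Therefore $N$ changes by $O_\prec(1)$, and the changes in $T$ and $\Gamma$ are respectively
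$$-\xi c_j+\frac\xi N\sum_i\psi_i'(r_i)c_i+\sum_i\epsilon_ic_i,$$
$$\xi_1c_jc_j'-\frac\xi N\sum_i\psi_i''(r_i)c_ic_i'+\sum_i\tilde\epsilon_ic_ic_i',$$
with $\sum(|\epsilon_i|+|\tilde\epsilon_i|)\prec1/n$.

The change in $T$ differs from $-\xi c_j$ by $O_\prec(n^{-1/2})$ in norm. So the exponent in (4.10) changes by
$$\frac{\xi}{\sigma^2}\Big(\omega_j-\frac1N\sum_i\psi_i'(r_i)\omega_i\Big)-\frac{\xi^2\ell_j}{2\sigma^2}+O_\prec(\sqrt{h/n}).$$
The change in $\Gamma$ differs from $\xi_1c_jc_j'$ by $O_\prec(1/n)$ in operator norm. So $\log\det\Gamma$ changes by
$$\log(1+\xi_1\lambda_j)-\frac\xi N\sum_i\psi_i''(r_i)\lambda_i+O_\prec(1/n).$$
Put $\Omega=N^{-1}\sum_i\{\psi_i'(r_i)\omega_i/\sigma^2+\psi_i''(r_i)\lambda_i\}$. Altogether,
$$\frac{g(y_j)\,\nu(y_V^{j\to x})}{g(x)\,\nu(y_V)}=\Phi_x(e_j;\zeta_j,\Omega,\tau)+O_\prec(\kappa/\sqrt n),\tag{4.11}$$
where
$$\Phi_x=\frac{g(x+d_j)\,g(e_j-d_j)}{g(x)\,g(e_j)}\,(1+\xi_1\lambda_j)\exp\Big\{\xi\Big(\frac{\omega_j}{\sigma^2}-\Omega\Big)-\frac{\xi^2\ell_j}{2\sigma^2}\Big\}.$$

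By Lemma 4.5, used with no rigid parameter, both $N\Omega/n$ and $N/n-n^{-1}\sum\psi_i'(e_i-\tau)$ are rigid. In view of (4.7), $N/n$ is a constant plus $O_\prec(n^{-1/2})$, and it is at least $\alpha/2$. So $\Omega$ is rigid.

The function $\Phi_x-1$ satisfies the hypotheses of Lemma 4.5, uniformly in $x\in\mathcal X$. Averaging (4.11) over $j\in V$ gives
$$A(y_V,x)/g(x)=a(x)+O_\prec(\kappa/\sqrt n),\tag{4.12}$$
with $a$ nonrandom and $|a-1|\le n^{o(1)}p/n$. Put $a=1$ off $\mathcal X$.

It remains to control the exceptional set. Let $\Pi$ be the joint law of $(J,d,w,y_V)$ and an independent $x\sim g$. Let $\Pi'$ be the law after interchanging $x$ with a uniformly chosen entry of $y_V$, so that $d\Pi'/d\Pi=A/g$. The left side of (4.11) is the factor by which the $j$th interchange multiplies the density of $\Pi$. It exceeds $1/2$ outside a $\Pi$-negligible set. By a change of variables, $\Pi'(B)\le2\Pi(B)$ plus a negligible term, for every event $B$.

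By Fubini's theorem, the set where (4.12) fails is $\Pi$-negligible, and so it is also $\Pi'$-negligible. On this set use $(\sqrt A-\sqrt{ag})^2\le A+ag$, and off it use (4.12). This gives $EH^2(A,ag)\le n^{o(1)}\kappa^2/n$. By convexity the same bound holds for $H^2(k,ag)$, and the two inequalities follow. The last assertion is Lemma 4.1, applied conditionally on $(J,d,w)$. □

We turn to the observations in $J$. Let $\mathcal F$ be generated by $(J,e_V,T)$; it determines $u$, $w$ and $y_V$. Let $Q=(c_j'\Gamma_0^{-1}c_l)_{j,l\in J}$. This is a projection with diagonal entries $\ell_j$, and its range contains $\mathbf 1$. A bar with subscript $J$ denotes an average over $J$. Given $\mathcal F$,
$$y_J\sim N\big(\bar e_J\mathbf 1+\mu,\ \sigma^2(I-Q)\big),\qquad\mu_j=\omega_j-\bar\omega_J-d_j\prec\kappa.\tag{4.13}$$
Let $\bar g$ be the average over $J$ of the $N(\mu_j,\sigma^2(1-\ell_j))$ densities, and let $k_1=E\bar g$. By Lemma 4.5, $\bar\omega_J$ and $\bar\mu_J=-\bar d_J$ are rigid. Let $\mu_0$ be the centre of $\bar\mu_J$.

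**LEMMA 4.7.** *We have*
$$EH^2(\bar g,k_1)\le n^{o(1)}\kappa^2/n,\qquad H(k_1,\phi_\sigma)\le n^{o(1)}(p/n+\kappa/\sqrt n).$$
*The total variation distance between the law of $\bar y_J$ given $J$ and $N(\mu_0,\sigma^2/m)$ tends to zero in probability.*

*Proof.* Lemma 4.5, with $\Omega=\bar\omega_J$, shows that $\bar g(x)/\phi_\sigma(x)-1$ is rigid, uniformly in $|x|\le1$. Both densities have negligible expected mass outside $[-1,1]$, and both are bounded by $K/\sigma$. The two inequalities follow by integration and convexity, as in Proposition 4.6.

Write $\bar e_J=\sigma Z/\sqrt m$, where $Z$ is standard normal and independent of $(J,e_V,e_J-\bar e_J\mathbf 1)$. Hold the latter fixed. Then $\sqrt m(\bar y_J-\mu_0)/\sigma=Z+D(Z)$, where $D=\sqrt m(\bar\mu_J-\mu_0)/\sigma\prec\kappa$. From (4.5), $|\partial u/\partial Z|\le2\sigma/\alpha$ everywhere. Also
$$\Big|\sum_Jz_j\Big|=\Big|\sum_j(\iota_j-\alpha)z_j\Big|\prec\sqrt p.$$
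Hence $\sup|D'|\prec\sqrt{p/n}$, and $D(0)\to0$ in probability. A change of variables and Scheffé's lemma finish the proof. □

**Proof of Theorem 3.1.** Let $\varepsilon=\varepsilon_n/n$ and $P=Q-\mathbf 1\mathbf 1'/m$. Add to $y_J$ a conditionally independent normal vector with mean zero and covariance $\sigma^2\varepsilon^2P/(1+\varepsilon^2)$, and call the resulting full sample $\tilde y$. The mean over $J$ is unchanged, and $\max|\tilde y_i-y_i|\le\varepsilon_n$ with probability tending to one. Below, $\approx$ means that the total variation distance tends to zero in probability.

We have $\max|\mu_j|/\sigma\prec\kappa$ and $\max\ell_j\log(1/\varepsilon)\le n^{o(1)}h^{1-\rho}$. So Proposition 4.3, rescaled by $\sigma$, and Lemma 4.7 give
$$\operatorname{Sym}N\big(\mu,\ \sigma^2\{I-P/(1+\varepsilon^2)\}\big)\approx\bar g^m\approx k_1^m.\tag{4.14}$$
Under the law on the left, the sample mean is $N(\bar\mu_J,\sigma^2/m)\approx N(\mu_0,\sigma^2/m)$, and is independent of the centred sample. By (4.13), that centred sample has the conditional law, given $\mathcal F$, of the centred and randomly permuted $\tilde y_J$.

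Let $\mathcal K_m$ be the law of a centred sample from $k_1^m$. We now have four approximations.

1. Given $\mathcal F$, the centred and permuted $\tilde y_J$ has law $\approx\mathcal K_m$, by (4.14).
2. Given $(J,d,w)$, which determines $\bar y_J$, the permuted $y_V$ has law $\approx k^{n-m}$, by Proposition 4.6.
3. Given $J$, the mean $\bar y_J$ has law $\approx N(\mu_0,\sigma^2/m)$, by Lemma 4.7.
4. A sample from $\mathcal K_m$, shifted by an independent $N(\mu_0,\sigma^2/m)$ variable, has law $\approx k_1^m$, by (4.14).

Combining them, the permuted $y_V$ and the permuted $\tilde y_J$ have joint law $\approx k^{n-m}\otimes k_1^m$ given $J$. Up to a negligible error, $m$ is binomial$(n,\alpha)$. Therefore
$$\mathrm{TV}\big(\operatorname{Sym}\mathrm{law}(\tilde y),\ f_n^n\big)\to0,\qquad f_n=(1-\alpha)k+\alpha k_1.\tag{4.15}$$

Next we compare $f_n$ with $\bar F_n$. By (4.1) and (4.13), $\bar F_n$ differs negligibly in total variation from the density
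$$E\{(1-m/n)A+(m/n)\,\bar g(\cdot-\bar e_J)\}.$$
By convexity, Proposition 4.6 and Lemma 4.7, replacing $A$ by $k$ and $\bar g$ by $k_1$ costs $o(1/n)$ in $H^2$. The density $k_1$ is a mixture of normal densities with variances in $[\sigma^2/2,\sigma^2]$. Convolving it with $N(0,\sigma^2/m)$, the law of $\bar e_J$ given $J$, thus moves it by at most $K/m$ in $H$. It follows that $nH^2(\bar F_n,f_n)\to0$.

So (4.15) holds with $\bar F_n$ in place of $f_n$. Take a maximal coupling of the permuted $\tilde y$ with a sample $Y$ from $\bar F_n$. Sorting does not increase maximum distances, so (3.1) follows.

The density $f_n$ is within $o(n^{-1/2})$ in $H$ of the normalization of $(1-\alpha)ag+\alpha k_1$, which is bounded. Hence, with probability tending to one, all spacings of $Y$ exceed $2\varepsilon_n$. Together with (3.1), this gives the assertion about the empirical d.f.'s. Finally, (3.2) follows from the bounds on $H(k,g)$ and $H(k_1,\phi_\sigma)$. □

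**Remark (1).** Condition (D) is used only to bound the bias of the fitted values in Lemma 4.4. The linear part of $\psi$ makes (4.13) exactly Gaussian. Huber's score with sharp corners, discontinuous scores, and scores with no linear part are not covered by this proof.

**Remark (2).** It is essential that the labels are forgotten. A functional with access to the weights $c_i$, as in [14], can evaluate the left side of (1.3) and so recognize the residuals. Theorem 3.1 therefore complements the weighted theorem of [14], and does not contain it.

**Remark (3).** Interchanging labels, as in Lemma 4.1, is a familiar device in compound decision theory, where the observations are independent (Greenshtein and Ritov [8]). Fourier inversion at exponentially fine precision, as in (4.2), is used for random number partitioning by Borgs, Chayes and Pittel [2]. Splitting off a smooth component of a law is classical in local limit theory.

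## References

[1] Ball, K. (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Mathematics* 1376, 251–260. Springer, Berlin.

[2] Borgs, C., Chayes, J. and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms* 19, 247–288.

[3] Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 514–560.

[4] Carlen, E., Lieb, E.H. and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods Appl. Anal.* 13, 1–18.

[5] Chen, G. and Lockhart, R.A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. *Ann. Statist.* 29, 748–762.

[6] El Karoui, N., Bean, D., Bickel, P.J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* 110, 14557–14562.

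[7] Fernholz, L.T. (1983). *Von Mises Calculus for Statistical Functionals.* Lecture Notes in Statistics 19. Springer, New York.

[8] Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* 57, 266–275.

[9] Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

[10] Hu, Y., Li, H. and Xia, X. (2026). Model checking for regressions based on weighted residual processes with diverging number of predictors. arXiv:2604.14649.

[11] Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.* 24, 307–335.

[12] Pierce, D.A. and Kopecky, K.J. (1979). Testing goodness of fit for the distribution of errors in regression models. *Biometrika* 66, 1–5.

[13] Portnoy, S. (1986). Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters. *Ann. Statist.* 14, 1152–1170.

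[14] Ren, J.-J. and Sen, P.K. On Hadamard differentiability of statistical functional processes. Manuscript, University of North Carolina at Chapel Hill.

[15] Tan, F., Guo, X. and Zhu, L. (2022). Weighted residual empirical processes, martingale transformations, and model specification tests for regressions with diverging number of parameters. arXiv:2201.12537.

[16] Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.
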